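# Heavy-tailed noise and causal emergence in coupled random walkers: a transition at the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centre of mass of a chain of random walkers satisfies the criterion $\Psi>0$ for causal emergence, and under Gaussian noise a weak coupling $\gamma$ lowers $\Psi$ linearly. Here we ask how much of this response is due to the springs and how much to the noise. We study the discrete-time chain with $0\le\gamma\le1/2$ and no restoring force, driven by symmetric noise whose density is bounded and decays as $|x|^{-1-\alpha}$, with $0<\alpha<2$. For the infinite chain we obtain $\Psi$ exactly and expand it at fixed observation times $t'>t\ge2$. The linear term equals the Gaussian one for every $\alpha$. It is accompanied by an explicit singular term of order $\gamma^{\alpha^2/(1+\alpha)}$, which dominates precisely when $\alpha$ is below the golden ratio. For $\alpha$-stable noise, we show that this term reaches its full order only in chains of $N\gtrsim\gamma^{-\alpha}$ walkers. For the same noise, springs never raise $\Psi$ when $\alpha\ge1$, but they can raise it for two walkers when $\alpha\le1/7$.

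## I. Introduction

Information measures are computed from probability distributions, but they are often read as evidence about mechanisms. Solvable models show when such a reading is justified. One measure for which this matters is the estimator $\Psi$ of Rosas, Mediano *et al.* [1]. It compares how well a macroscopic variable predicts its own future with how well the separate components predict it.

Liardi *et al.* [2] evaluated $\Psi$ for the centre of mass (c.o.m.) of Gaussian random walkers joined by springs of constant $\gamma$. For a long chain observed at times $t<t'$, with $\tau=t'/t$, they found to first order in $\gamma$
$$
\Psi=\frac12\left[\ln\frac{\tau}{\tau-1}-\frac1\tau\right]-\gamma\,\frac{t-1}{\tau}. \tag{1}
$$
Thus free walkers count as emergent, and springs lower their score. Later work has reported the same decrease at stronger coupling [3] and has corrected $\Psi$ for double-counted redundancy [4].

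Eq. (1) looks like a statement about the springs. However, it was derived for one noise law, and many systems are driven by rare, large kicks. This suggests a question that, to our knowledge, has not been considered: *how heavy can the tails of the noise be before the response in Eq. (1) changes?*

Natural guesses for the critical tail index are $\alpha=2$, where the variance diverges, and $\alpha=1$, where the mean does. For the infinite chain at fixed times, with symmetric power-law noise, we prove that the answer is
$$
\alpha_\star=\frac{1+\sqrt5}{2}.
$$
Above $\alpha_\star$, the slope of $\Psi$ at $\gamma=0$ is exactly the Gaussian one. Below $\alpha_\star$, it is infinite.

Several ingredients of the analysis are known. These are the principle that a large sum is caused by a single large kick [5], the convergence of entropy towards stable laws [6], and the stable version of de Bruijn's identity [7]. The competition between a small bump and a power-law tail, which sets our exponent, also governs the detection of sparse mixtures [8].

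Sec. II isolates the source of the exponent in an example with three variables. Sec. III defines the model, Sec. IV states the results, and Sec. V discusses them. All proofs are in the appendices.

## II. A simple example

Fix $0<\alpha<2$ and set
$$
\beta=\frac{\alpha}{1+\alpha},\qquad \kappa=\alpha\beta=\frac{\alpha^2}{1+\alpha}.
$$
We call a variable *standard stable* if its characteristic function is $e^{-|k|^\alpha}$. Its density $p$ satisfies, as $|x|\to\infty$,
$$
p(x)\sim\nu(x):=c_\alpha|x|^{-1-\alpha},\qquad c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2).
$$

Consider two noisy readings of a common source,
$$
U_1=Z_1+a\xi,\qquad U_2=Z_2+b\xi .
$$
For independent standard Gaussian variables and small $a,b$, their mutual information is close to $a^2b^2/2$. One might expect $a^\alpha b^\alpha$ in the stable case, but the true order is larger.

**Lemma 1.** *Let $Z_1,Z_2,\xi$ be standard stable, with $\xi$ independent of $(Z_1,Z_2)$, and let $0<a\le b$. There are constants $c,C>0$, depending only on $\alpha$, such that:*

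1. *if $b\le1$, then $I(U_1;U_2)\ge c\,a^\alpha b^\kappa$;*
2. *if $Z_1$ and $Z_2$ are independent, then $I(U_1;U_2)\le C\,a^\alpha b^\kappa$.*

The proof is in App. B, and the intuition is as follows. When $U_2$ is large, the probability that $\xi$ caused it is about $b^\alpha$. In that case $U_1$ lies near $z=(a/b)U_2$. Observing $U_2$ therefore adds a bump of height $b^\alpha$ to the density of $U_1$, at a place where this density is about $|z|^{-1-\alpha}$. The bump stands out once $|z|\gtrsim b^{-\beta}$, and $|a\xi|$ is that large with probability of order $a^\alpha b^{\alpha\beta}$.

In the chain, $\xi$ will be a kick received by a walker's neighbour. The walker reads it with strength $\gamma$, and the c.o.m. reads it with strength of order $N^{-1/\alpha}$.

## III. Model

We use the open chain of Ref. [2] without restoring force. The displacements of $N\ge2$ walkers obey
$$
\boldsymbol\Delta(t+1)=M\boldsymbol\Delta(t)+\boldsymbol\eta(t),\qquad \boldsymbol\Delta(0)=0,\qquad M=\mathbb 1-\gamma L,
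$$
where $L$ is the Laplacian of the path graph. We take $0\le\gamma\le1/2$, so that $M$ is doubly stochastic. The kicks $\eta_j(t)$ are independent, with a common density $f$ satisfying:

**(H)** $f$ is even and bounded, and $f(x)\sim\nu(x)$ as $|x|\to\infty$.

The constant in the tail is only a choice of units. *Stable noise* means $f=p$.

The c.o.m. is $V(t)=N^{-1}\sum_j\Delta_j(t)$. For integer times $1\le t<t'$, the emergence estimator is
$$
\Psi_N(\gamma)=I\bigl(V(t);V(t')\bigr)-\sum_{j=1}^N I\bigl(\Delta_j(t);V(t')\bigr).
$$
The spring forces cancel in $V$, so $NV(t')$ is the sum $S_n$ of all $n=Nt'$ kicks. In particular, the first term of $\Psi_N$ does not depend on $\gamma$.

A single walker is a weighted sum of kicks,
$$
\Delta_j(t)=\sum_{s=0}^{t-1}\sum_l (M^s)_{jl}\,\eta_l(t-1-s).
$$
We call $s$ the *age* of a kick. The weights lie in $[0,1]$ and add up to $t$, and at most $t^2$ of them are non-zero. For a walker at distance at least $t$ from both ends, the weight at age $s$ and offset $k$ is
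$$
w_{s,k}=\text{coefficient of }x^k\text{ in }(\gamma x^{-1}+1-2\gamma+\gamma x)^s . \tag{2}
$$

## IV. Results

### A. Mutual information in the infinite chain

We begin with a formula that does not require weak coupling. Write $p_z(x)=p(x-z)$, and let $D$ denote relative entropy. List the non-zero weights in Eq. (2), for $0\le s<t$, as $w_1,\dots,w_m$. Define
$$
W=\sum_i w_i^\alpha,\qquad q_y=\frac1W\sum_i w_i^\alpha\,p_{y/w_i},\qquad R(\gamma)=W\!\int\nu(y)\,D(q_y\|p)\,dy .
$$

**Theorem 1.** *Under (H), for fixed $t<t'$ and $0\le\gamma\le1/2$,*
$$
\Psi_\infty(\gamma):=\lim_{N\to\infty}\Psi_N(\gamma)=\frac1\alpha\ln\frac{\tau}{\tau-1}-\frac{R(\gamma)}{t'} .
$$
*Moreover, $R(0)=t/\alpha$.*

The limit depends on the noise only through $\alpha$. To read the formula, suppose that a walker has a displacement $y$ on the scale of $S_n$. This is due to one kick of size $y/w_i$, but the walker's position does not reveal which one. The mixture $q_y$ is the resulting forecast of the rescaled c.o.m.

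### B. Emergence at weak coupling

Our main result is the counterpart of Eq. (1).

**Theorem 2.** *Under (H), for fixed $2\le t<t'$, as $\gamma\downarrow0$,*
$$
\Psi_\infty(\gamma)=\frac1\alpha\left[\ln\frac{\tau}{\tau-1}-\frac1\tau\right]-\gamma\,\frac{t-1}{\tau}-A\,\gamma^{\kappa}+o(\gamma^\kappa),
$$
*where*
$$
A=\frac{2B_\alpha}{t'}\left(\frac2t\right)^{\beta}\sum_{s=1}^{t-1}s^\kappa,\qquad
B_\alpha=\frac{2\pi\,c_\alpha^{1-\beta}}{\alpha(1+\beta)\sin\pi\beta}\int p(x)^{1+\beta}dx>0 .
$$

Since $\kappa=1$ is equivalent to $\alpha^2=\alpha+1$, it follows that
$$
-\Psi_\infty'(0^+)=
\begin{cases}
(t-1)/\tau, & \alpha_\star<\alpha<2,\\
(t-1)/\tau+A, & \alpha=\alpha_\star,\\
+\infty, & 0<\alpha<\alpha_\star .
\end{cases}
$$
For example, Cauchy noise has $B_1=8/(3\pi)$, and at $t=2$ the estimator falls by $16\sqrt\gamma/(3\pi t')$ to leading order.

### C. Finite chains

We next ask how many walkers are needed to see the singular term. Define
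$$
\mathcal A_N(\gamma)=\sum_{j=1}^N I\bigl(\Delta_j(t);\,NV(t')-\Delta_j(t)\bigr),
$$
which vanishes for free walkers. The symbol $\asymp$ denotes upper and lower bounds up to constant factors.

**Theorem 3.** *For stable noise, $2\le t<t'$, $N\ge2$ and $0<\gamma\le1/2$,*
$$
\Psi_N(\gamma)=\Psi_N(0)-\gamma\,\frac{(N-1)(t-1)}{N\tau-1}-\mathcal A_N(\gamma)+O(\gamma^\alpha),
$$
$$
\mathcal A_N(\gamma)\asymp\min\left\{\gamma^\alpha N^{1/(1+\alpha)},\ \gamma^\kappa\right\}.
$$
*The implied constants depend only on $\alpha,t,t'$.*

The two branches meet at $N=\gamma^{-\alpha}$. If $\alpha>1$, every finite chain has a finite slope at $\gamma=0$, and these slopes converge to the Gaussian value. Hence, for $1<\alpha\le\alpha_\star$, expanding in $\gamma$ does not commute with the limit $N\to\infty$.

### D. The sign of the response

Finally, we ask whether springs must lower $\Psi$ at all.

**Theorem 4.** *Consider stable noise.*

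1. *If $1\le\alpha<2$, then $\Psi_N(\gamma)\le\Psi_N(0)$ for all $N$, all $t<t'$ and all $0\le\gamma\le1/2$.*
2. *If $0<\alpha\le1/7$, $N=2$, $t'=t+1$ and $\gamma=1/t$, then*
$$
\liminf_{t\to\infty}\bigl[\Psi_2(1/t)-\Psi_2(0)\bigr]\ge2\left(\frac{\ln2}{\alpha}-\ln\frac{15}{\alpha}\right)>0 .
$$

By Theorem 1, part 1 extends to $\Psi_\infty$ for every noise satisfying (H).

The reversal in part 2 has a simple cause. A free walker retains the whole of each kick it receives. A coupled walker retains a fraction that depends on the age of the kick, which is unknown. With very heavy tails, this loss of precision outweighs what the walker learns about its partner.

## V. Discussion

### A. Mechanistic interpretation of $\Psi$

The terms of Theorem 2 have different origins. The value at $\gamma=0$ is proportional to $1/\alpha$, so it reflects the noise. The linear term is the total weight that a walker inherits from its neighbours, divided by $t'$. It does not depend on the noise, and in this sense it is mechanical. The singular term depends on both. For $\alpha<\alpha_\star$, interpreting the fall of $\Psi_\infty$ through the Gaussian slope would overestimate a weak coupling by a factor that diverges as $\gamma^{\kappa-1}$.

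### B. Microscopic and macroscopic measures

Ref. [2] notes that a smooth measure with a minimum at $\gamma=0$, such as Gaussian transfer entropy, is of second order in $\gamma$. Heavy tails remove this smoothness. For stable noise, the positions at $t=1$ are independent, and the transfer entropy into an interior walker from a neighbour is
$$
h(\eta+\gamma\eta'+\gamma\eta'')-h(\eta+\gamma\eta')=\frac1\alpha\ln\frac{1+2\gamma^\alpha}{1+\gamma^\alpha}\sim\frac{\gamma^\alpha}{\alpha}.
$$
Here $h$ is differential entropy and $\eta,\eta',\eta''$ are independent kicks. This microscopic measure simply exchanges the exponent $2$ for $\alpha$. The smaller exponent $\kappa$ appears when a walker is compared with the c.o.m. of a large system.

## VI. Conclusion

For the infinite chain under (H), at fixed times, the Gaussian response of causal emergence to weak springs survives infinite variance, and it fails exactly when the tail index is at or below the golden ratio. For stable noise, we also located the finite-size crossover and showed that very heavy tails can reverse the sign of the response for two walkers.

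The analysis has three limitations. We did not include a restoring force. Theorem 2 uses the discreteness of the ages, and we do not claim it uniformly in $t$ or in continuous time. Finally, Theorem 4 leaves open whether springs can raise $\Psi$ for $1/7<\alpha<1$.

## Appendix A: Information theory background

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 1. Stable densities

We use the standard bounds [9]
$$
p(x)\asymp(1+|x|)^{-1-\alpha},\qquad |p'(x)|\le\frac{Cp(x)}{1+|x|},\qquad |p''(x)|\le Cp(x).
$$
They give $p_z/p\le C(1+|z|)^{1+\alpha}$ for all $z$, and $|p_z/p-1|\le C|z|$ for $|z|\le1$. Put $K(z)=D(p_z\|p)$ and $\omega(z)=\min(z^2,1)+|z|^{1+\alpha}$. Then
$$
|\ln(p_z/p)|\le C\ln(1+|z|),\qquad \chi^2(p_z\|p)\le C\omega(z),\qquad K(z)\le C\ln(1+z^2). \tag{A1}
$$

We repeatedly use the scaling $\int\nu(z)g(uz)\,dz=|u|^\alpha\int\nu g$. The stable de Bruijn identity (cf. [7]) takes the form
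$$
\int\nu(z)K(uz)\,dz=|u|^\alpha/\alpha . \tag{A2}
$$
To verify it, let $Z,Z'$ be independent and standard stable. Then
$$
\alpha^{-1}\ln(1+\epsilon^\alpha)=I(Z';Z+\epsilon Z')=\mathbb E K(\epsilon Z')-D(P_{Z+\epsilon Z'}\|p).
$$
The density of $Z+\epsilon Z'$ is a dilation of $p$ by $1+O(\epsilon^\alpha)$. By the bound on $p'$, its ratio to $p$ is uniformly $1+O(\epsilon^\alpha)$, so the last term is $O(\epsilon^{2\alpha})$. Also $\epsilon^{-\alpha}\mathbb EK(\epsilon Z')\to\int\nu K$, by dominated convergence and $p\le C\nu$. This proves (A2).

### 2. Mixtures

Let $\phi(r)=(1+r)\ln(1+r)-r$ for $r\ge-1$. This function is convex and satisfies $0\le\phi(r)\le r^2$. If $g$ and $g(1+r)$ are probability densities, then $D(g(1+r)\|g)=\int g\,\phi(r)$.

For $q=(1-\rho)g+\rho\tilde g$, apply Jensen's inequality separately to $\int g\ln(q/g)$ and $\int\tilde g\ln(q/g)$. This gives
$$
D(q\|g)\le\rho\ln\bigl(1+\rho\,\chi^2(\tilde g\|g)\bigr). \tag{A3}
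$$
We combine it with
$$
\ln\bigl(1+C\rho\,\omega(z)\bigr)\le C\rho\min(z^2,1)+\ln\bigl(1+C\rho|z|^{1+\alpha}\bigr). \tag{A4}
$$
The two terms on the right have $\nu$-integrals $O(\rho)$ and $O(\rho^\beta)$, respectively.

### 3. Convergence of entropies

Suppose that densities $g_n$ on $\mathbb R^d$ converge uniformly to a bounded density, and that their moments of some order $\delta>0$ are bounded. Then their entropies converge. Indeed, $|g_n\ln g_n|\le Cg_n^{1-\epsilon}$ for large $n$, and Hölder's inequality gives
$$
\int_{|x|>T}g_n^{1-\epsilon}\le\Bigl(\int|x|^\delta g_n\Bigr)^{1-\epsilon}\Bigl(\int_{|x|>T}|x|^{-\delta(1-\epsilon)/\epsilon}\Bigr)^{\epsilon}.
$$
For small $\epsilon$, this tends to zero as $T\to\infty$, uniformly in $n$.

## Appendix B: A common source

We prove Lemma 1. Put $\epsilon=a/b\le1$.

### 1. Lower bound

Choose $\ell\ge1$ with $\mathbb P(|Z_1|>\ell)\le1/4$. For a constant $\Lambda\ge4\ell$, set $T=\Lambda b^{-\beta}/\epsilon$ and
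$$
E=\{|U_2|>T,\ |U_1-\epsilon U_2|\le2\ell\}.
$$
Let $P$ be the probability of $E$ under the joint law, and $Q$ its probability under the product of the marginals.

The event occurs whenever $|Z_1|,|Z_2|\le\ell$ and $b|\xi|>2T$. Hence $P\ge c(b/T)^\alpha$.

Both marginal densities are at most $C\nu$. Given $U_2$, the event confines $U_1$ to an interval of length $4\ell$ on which $|U_1|\ge\epsilon T/2$. Therefore
$$
Q\le CT^{-\alpha}(\epsilon T)^{-1-\alpha}=C\Lambda^{-1-\alpha}(b/T)^\alpha .
$$
The constants do not depend on $\Lambda$, so we can fix $\Lambda$ with $Q\le e^{-2}P$. By data processing,
$$
I(U_1;U_2)\ge P\ln(P/Q)-P+Q\ge P\ge c\,a^\alpha b^\kappa .
$$

### 2. Upper bound

Since $I(U_1;U_2)\le I(U_1;\xi)\le a^\alpha/\alpha$, we may assume that $b$ is small.

The density $g$ of $b\xi$ is even and satisfies $g\le Cb^\alpha\nu$. The density $p_{U_2}$ of $U_2$ is comparable to $p$. Given $U_2=v$, the variable $b\xi$ has density
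$$
\mu(z)=g(z)\,p(v-z)/p_{U_2}(v).
$$
Let $\mu_1$ be its restriction to $|z|\le\max(1,|v|/2)$, and let $\mu_2=\mu-\mu_1$. On the first region $p(v-z)\le Cp(v)$, so $\mu_1\le Cb^\alpha\nu$. On the second region $\nu(z)\le Cp(v)$, so $\mu_2$ has mass at most $\rho:=Cb^\alpha\le1/2$.

The conditional density of $U_1$ is $p(1+r_1+r_2)$, where
$$
r_k=\int(p_{\epsilon z}/p-1)\,\mu_k(z)\,dz .
$$
We bound $r_1$ uniformly by splitting the integral into three ranges.

- For $|z|\le1$, we have $p_{\epsilon z}/p-1=-\epsilon z\,p'/p+O(\epsilon^2z^2)$ and $p(v-z)=p(v)(1+O(z))$. As $g$ is even, the contribution is $O(\epsilon b^\alpha)$.
- For $1<|z|\le1/\epsilon$, we have $|p_{\epsilon z}/p-1|\le C|\epsilon z|^{\alpha/2}$. The contribution is $O(\epsilon^{\alpha/2}b^\alpha)$.
- For $|z|>1/\epsilon$, the contribution is at most $Cb^\alpha\epsilon^\alpha\int_{|z|>1}\nu(z)(p_z/p+1)\,dz$. This is $O(\epsilon^\alpha b^\alpha)$, because $p*p\le Cp$.

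Thus $|r_1|\le Cb^\alpha\epsilon^{\alpha/2}\le1/2$, and so $\phi(2r_1)\le Ca^\alpha b^\alpha$.

The density $p(1+2r_2)$ is a mixture of the densities $(1-2\rho)p+2\rho p_{\epsilon z}$, with weights $\mu_2(z)\,dz/\rho$, and of $p$ itself. Convexity and (A3) give
$$
\int p\,\phi(2r_2)\le2\int\mu_2(z)\ln\bigl(1+C\rho\,\omega(\epsilon z)\bigr)\,dz .
$$
The average of $\mu_2$ over $U_2$ is at most $g\le Cb^\alpha\nu$. By (A4), the average of the right side is therefore at most $Cb^\alpha\epsilon^\alpha\rho^\beta\le Ca^\alpha b^\kappa$.

Finally, by convexity of $\phi$,
$$
I(U_1;U_2)\le\mathbb E\,D(P_{U_1|U_2}\|p)\le\tfrac12\,\mathbb E\!\int p\,[\phi(2r_1)+\phi(2r_2)]\le Ca^\alpha b^\kappa .\qquad\square
$$

## Appendix C: The infinite chain

### 1. Proof of Theorem 1

Under (H), the density of $n^{-1/\alpha}S_n$ converges uniformly to $p$, by Gnedenko's local limit theorem. Its moments of any order $0<\delta<\alpha$ are bounded [10]. By App. A3 (see also [6]),
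$$
h_n:=h(S_n)=\alpha^{-1}\ln n+h(p)+o(1).
$$
Hence
$$
I(V(t);V(t'))=h_{Nt'}-h_{N(t'-t)}\longrightarrow\frac1\alpha\ln\frac{\tau}{\tau-1}.
$$

The increments $h_n-h_{n-1}=I(S_1;S_n)$ are non-increasing, by data processing. Comparing them with their averages over $[(1-\delta)n,n]$ and $[n,(1+\delta)n]$, and letting $\delta\to0$, gives
$$
n(h_n-h_{n-m})\to m/\alpha\qquad\text{for fixed }m. \tag{C1}
$$
Any $m$ kicks carry information $h_n-h_{n-m}$ about $S_n$. So the at most $2t$ walkers near the ends contribute $O(1/N)$ to $\Psi_N$. Each remaining walker has the form $X=\sum_{i=1}^mw_i\xi_i$, where the $\xi_i$ are distinct kicks. It suffices to show that $nI(X;S_n)\to R(\gamma)$.

Put $b=n^{1/\alpha}$, and let $i_*$ be the index of the largest $|\xi_i|$. Define:

- $F_{n,i}(y,x)$ as $n$ times the density of $(X/b,S_n/b)$ restricted to the event $i_*=i$;
- $G_{n,i}(y,x)$ as $\int F_{n,i}(y,x')\,dx'$ times the density of $S_n/b$ at $x$.

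Let $\tilde f_n$ be the density of $S_{n-m}/b$, and put $\xi^*=(by-\sum_{k\ne i}w_k\xi_k)/w_i$. Then
$$
F_{n,i}(y,x)=\mathbb E\left[\frac{nb}{w_i}f(\xi^*)\,\mathbf 1\Bigl\{|\xi^*|>\max_{k\ne i}|\xi_k|\Bigr\}\,\tilde f_n\Bigl(x-\frac{\xi^*+\sum_{k\ne i}\xi_k}{b}\Bigr)\right].
$$
Fix $y\ne0$. On the indicated event $|\xi^*|\ge b|y|/t$, so the integrand is bounded uniformly in large $n$. Since $\xi^*/b\to y/w_i$, bounded convergence gives
$$
F_{n,i}\to w_i^\alpha\nu(y)\,p_{y/w_i}(x),\qquad G_{n,i}\to w_i^\alpha\nu(y)\,p(x).
$$
The second limit follows from the same formula without the factor $\tilde f_n$.

The function $d(F,G)=F\ln(F/G)-F+G$ is non-negative and subadditive. Therefore
$$
0\le u_n:=d\Bigl(\sum_iF_{n,i},\sum_iG_{n,i}\Bigr)\le v_n:=\sum_id(F_{n,i},G_{n,i}).
$$
These functions satisfy
$$
\iint u_n=nI(X;S_n),\qquad \iint v_n=nI(X,i_*;S_n)\le n(h_n-h_{n-m}).
$$
Their pointwise limits $u,v$ satisfy $\iint u=R(\gamma)$ and, by (A2), $\iint v=m/\alpha$. By (C1), $\limsup\iint v_n\le\iint v$. Fatou's lemma, applied to $u_n$ and to $v_n-u_n$, now gives $\iint u_n\to\iint u$.

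At $\gamma=0$ there are $t$ weights, all equal to $1$, so $R(0)=t/\alpha$ by (A2). $\square$

### 2. Proof of Theorem 2

Constants may now depend on $\alpha$ and $t$, and $\gamma$ is small. By Eq. (2), the weights are of three kinds:

- *own* weights, $w_{s,0}=1-2s\gamma+O(\gamma^2)$;
- *near* weights, $w_{s,1}=w_{s,-1}=s\gamma+O(\gamma^2)$, for $1\le s<t$;
- *far* weights, which lie between $c\gamma^t$ and $C\gamma^2$.

From here on, $j$ and $k$ run over own weights, and $i$ runs over the others. Put
$$
W_0=\sum_jw_j^\alpha,\qquad \lambda_j=\frac{w_j^\alpha}{W_0},\qquad g_y=\sum_j\lambda_jp_{y/w_j},\qquad \rho_i=\frac{w_i^\alpha}{W}.
$$
Both $W$ and $W_0$ tend to $t$. Splitting $\ln(q_y/p)=\ln(g_y/p)+\ln(q_y/g_y)$ gives $R=R_1+R_2+R_3$, where
$$
R_1=W_0\!\int\nu(y)D(g_y\|p)\,dy,\qquad
R_2=\sum_iw_i^\alpha\!\int\nu(y)\!\int p_{y/w_i}\ln\frac{g_y}{p}\,dx\,dy,
$$
$$
R_3=W\!\int\nu(y)D(q_y\|g_y)\,dy .
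$$

**The constant term.** We have
$$
D(g_y\|p)=\sum_j\lambda_jK(y/w_j)-\sum_j\lambda_jD(p_{y/w_j}\|g_y).
$$
By convexity, $0\le D(p_{y/w_j}\|g_y)\le\sum_k\lambda_kK(y/w_j-y/w_k)$. Since $1/w_j-1/w_k=O(\gamma)$, (A2) yields
$$
R_1=t/\alpha+O(\gamma^\alpha). \tag{C2}
$$

**The linear term.** By (A1), for each $x$ the numbers $\ln p_{y/w_j}(x)$ lie in an interval of length $\ell\le C\ln(1+\gamma|y|)$. The gap in Jensen's inequality for the logarithm is at most $\ell$, and at most $\ell^2/8$ by Hoeffding's lemma. Thus
$$
0\le\ln g_y-\sum_j\lambda_j\ln p_{y/w_j}\le C\ln(1+\gamma^2y^2).
$$
This gap contributes $O(\gamma^{2\alpha})$ to $R_2$. For the remainder we use
$$
\int p_{y/w_i}\ln(p_{y/w_j}/p)\,dx=K(y/w_i)-K(y/w_i-y/w_j).
$$
Applying (A2) and $\sum_iw_i=t(t-1)\gamma+O(\gamma^2)$, we find
$$
R_2=\sum_{i,j}\lambda_j\,\frac{1-(1-w_i/w_j)^\alpha}{\alpha}+O(\gamma^{2\alpha})=t(t-1)\gamma+O(\gamma^2+\gamma^{2\alpha}). \tag{C3}
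$$

**The singular term: domination.** Substituting $y=\gamma^{1-\beta}\zeta$ gives
$$
\gamma^{-\kappa}R_3=W\!\int\nu(\zeta)H_\gamma(\zeta)\,d\zeta,\qquad H_\gamma(\zeta)=\gamma^{-\alpha}D(q_y\|g_y).
$$
Let $m'$ be the number of indices $i$. The density $q_y$ is the average over $i$ of the mixtures $(1-m'\rho_i)g_y+m'\rho_ip_{y/w_i}$. Convexity of $\chi^2$ and (A1) give $\chi^2(p_{y/w_i}\|g_y)\le C\omega(y/w_i)$. Hence, by (A3) and (A4),
$$
D(q_y\|g_y)\le C\sum_i\rho_i^2\min\{(y/w_i)^2,1\}+\sum_i\rho_i\ln\bigl(1+C\rho_i|y/w_i|^{1+\alpha}\bigr).
$$
Against $\nu(y)\,dy$, the first sum integrates to $O(\gamma^\alpha)$, and the far terms of the second integrate to $O(\gamma^{2\kappa})$. Both are $o(\gamma^\kappa)$. The near terms of the second sum are at most $C\gamma^\alpha\ln(1+C|\zeta|^{1+\alpha})$. So
$$
0\le H_\gamma(\zeta)\le C\ln(1+C|\zeta|^{1+\alpha})+e_\gamma(\zeta),\qquad e_\gamma\ge0,\quad \int\nu\,e_\gamma\to0 .
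$$
The logarithm is $\nu$-integrable, so we may take the limit under the integral.

**The singular term: pointwise limit.** Fix $\zeta\ne0$, so that $y\to0$. Put $r=q_y/g_y-1$ and $G(r)=\phi(r)/r$, with $G(0)=0$. The function $G$ is continuous, and $|G(r)|\le\min\{|r|,\,1+\ln(2+r)\}$. Since $g_yr=\sum_i\rho_i(p_{y/w_i}-g_y)$,
$$
H_\gamma(\zeta)=\sum_i\gamma^{-\alpha}\rho_i\left[\int p(u)\,G\bigl(r(u+y/w_i)\bigr)\,du-\int g_y\,G(r)\right].
$$
The last integral is at most $\int g_y|r|\le2\sum_i\rho_i$ in absolute value, and so tends to zero. For the other integrals we use
$$
r(x)\le C\gamma^\alpha(1+|x|)^{1+\alpha}. \tag{C4}
$$
By (C4), each far weight contributes $O(\gamma^\alpha\ln(1/\gamma))$.

Now take a near weight of age $s$, fix $u$, and set $x=u+y/w_i$. Then $x\sim\gamma^{-\beta}\zeta/s$, so $g_y(x)\sim\gamma^\alpha\nu(\zeta/s)$. The two near weights of age $s$ give bumps centred at $y/w_i$. Their total mass is asymptotic to $\gamma^\alpha\theta_s$, where $\theta_s=2s^\alpha/t$. Every other near or far bump has mass $O(\gamma^\alpha)$, and the distance from its centre to $x$ diverges. Therefore
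$$
r(x)\to\frac{\theta_s\,p(u)}{\nu(\zeta/s)} .
$$
By (C4), $|G(r(x))|\le C_\zeta+C\ln(1+|u|)$, which is integrable against $p$. It follows that
$$
H_\gamma(\zeta)\to\sum_{s=1}^{t-1}\theta_s\int p(u)\,G\!\left(\frac{\theta_s\,p(u)}{\nu(\zeta/s)}\right)du .
$$

**The coefficient.** For $\lambda>0$, substitute $r=\lambda/\nu(z)$ and integrate twice by parts, using $\phi''(r)=1/(1+r)$:
$$
\int\nu(z)\,G\!\left(\frac{\lambda}{\nu(z)}\right)dz
=\frac{2\beta c_\alpha^{1-\beta}\lambda^\beta}{\alpha}\int_0^\infty\frac{\phi(r)}{r^{2+\beta}}\,dr
=\frac{2c_\alpha^{1-\beta}\lambda^\beta}{\alpha(1+\beta)}\int_0^\infty\frac{r^{-\beta}}{1+r}\,dr .
$$
The last integral equals $\pi/\sin\pi\beta$. Taking $\lambda=\theta_sp(u)$ and $\zeta=sz$, we obtain
$$
\gamma^{-\kappa}R_3\to\sum_{s=1}^{t-1}t\,\theta_s\,s^{-\alpha}B_\alpha\theta_s^\beta=2B_\alpha\left(\frac2t\right)^\beta\sum_{s=1}^{t-1}s^\kappa . \tag{C5}
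$$
Since $\kappa<\alpha<2$, the errors in (C2) and (C3) are $o(\gamma^\kappa)$. Inserting (C2), (C3) and (C5) into Theorem 1 completes the proof. $\square$

## Appendix D: Finite chains

Here the noise is stable. Fix a walker and write $X=\Delta_j(t)=\sum_{i=1}^nw_i\xi_i$, now including the kicks of weight zero. Put $Y=S_n-X$. Since $h(S_n|X)=h(Y|X)$ and $Y$ is stable,
$$
I(X;S_n)=-\frac1\alpha\ln\left(\frac1n\sum_{i=1}^n(1-w_i)^\alpha\right)+I(X;Y). \tag{D1}
$$
At $\gamma=0$, the sum equals $n-t$ and $I(X;Y)=0$.

### 1. Proof of Theorem 4, part 1

For $\alpha\ge1$ we have $\sum_i(1-w_i)^\alpha\le\sum_i(1-w_i)=n-t$. By (D1), each $I(X;S_n)$ is at least its value at $\gamma=0$. $\square$

### 2. Proof of Theorem 3

Let $d_j$ be the number of neighbours of the walker. Its own $t$ kicks before time $t$ have $1-w_i=O(\gamma)$. The other weights add up to $d_j\gamma t(t-1)/2+O(\gamma^2)$. Hence
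$$
\sum_i(1-w_i)^\alpha=n-t-\tfrac12\alpha\,d_j\gamma\,t(t-1)+O(\gamma^\alpha).
$$
This sum always lies between $N$ and $n$, because at least $N$ kicks have weight zero. Expanding the logarithm in (D1) therefore leaves an error $O(\gamma^\alpha/N)$. Summing over walkers, with $\sum_jd_j=2(N-1)$, gives the first statement.

For the second statement, put $J(a,b)=\min(a^\alpha b^\kappa,\,b^\alpha a^\kappa)$. This is the symmetric form of the bound in Lemma 1. It is homogeneous and increasing in each argument, and
$$
N\,J(\gamma,N^{-1/\alpha})=\min\{\gamma^\alpha N^{1/(1+\alpha)},\gamma^\kappa\}.
$$
So it suffices to show that $I(X;Y)\asymp J(\gamma,N^{-1/\alpha})$.

For the lower bound, let $\xi$ be a neighbour's kick of age $1$, whose weight is exactly $\gamma$. Then
$$
X=\sigma_XZ_1+\gamma\xi,\qquad Y=\sigma_YZ_2+(1-\gamma)\xi,
$$
where $Z_1,Z_2$ are standard stable and jointly independent of $\xi$. The scales satisfy $1\le\sigma_X^\alpha\le t^2$ and $N\le\sigma_Y^\alpha\le n$. Part 1 of Lemma 1 applies after rescaling.

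For the upper bound, consider the $m\le t^2$ kicks of positive age and positive weight. The rest of $X$ is a single kick. The rest of $Y$ is an independent sum of at least $N$ kicks. Split each of these remainders into $m$ independent, identically distributed stable pieces. Then $(X,Y)$ is a sum of $m$ independent pairs, each sharing one kick. By data processing, $I(X;Y)$ is at most the sum of their mutual informations.

By part 2 of Lemma 1, a kick of another walker contributes at most $CJ(\gamma,N^{-1/\alpha})$. One of the walker's own kicks contributes at most
$$
CJ(1,\gamma N^{-1/\alpha})=C\gamma^\alpha/N\le CJ(\gamma,N^{-1/\alpha}).\qquad\square
$$

## Appendix E: $N=2$ random walkers

We prove part 2 of Theorem 4. At $\gamma=0$, (D1) gives $I(X;S_n)\to\alpha^{-1}\ln2$ as $t\to\infty$. We show that at $\gamma=1/t$ the limit is at most $\ln(15/\alpha)$.

**The limit law.** The weights of age $s$ are $\frac12[1\pm(1-2/t)^s]$. Let $w=\frac12(1\pm e^{-2U})$, with $U$ uniform on $[0,1]$ and an independent fair sign. The characteristic function of $n^{-1/\alpha}(X,S_n)$ is
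$$
\exp\Bigl(-\frac1n\sum_i|k_1w_i+k_2|^\alpha\Bigr)\longrightarrow\exp\bigl(-\mathbb E|k_1w+k_2|^\alpha\bigr).
$$
The averages converge uniformly on the unit circle, where their limit is positive. The characteristic functions are therefore eventually bounded by $e^{-c|k|^\alpha}$, and the densities converge uniformly. Moments of order $\alpha/2$ are bounded. By App. A3, the joint and marginal entropies converge, and so does the mutual information.

Up to a common scale, the limit law is that of the LePage series [11]
$$
(X_*,S_*)=\sum_{k\ge1}\varepsilon_k\,T_k^{-1/\alpha}\,(w^{(k)},1).
$$
Here the $T_k$ are the arrival times of a unit Poisson process, the $\varepsilon_k$ are fair signs, and the $w^{(k)}$ are copies of $w$, with the signs, copies and process all independent. The variable $S_*$ is symmetric stable with scale $\sigma$, where $\sigma^\alpha=\Gamma(1-\alpha)\cos(\pi\alpha/2)$.

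**Marginal entropies.** Let $\gamma_E$ be Euler's constant. The logarithmic moments of a symmetric stable law are [9]
$$
\mathbb E\ln|S_*|=\ln\sigma+\gamma_E(\alpha^{-1}-1),\qquad \operatorname{Var}\ln|S_*|=\frac{\pi^2}{6}\Bigl(\frac1{\alpha^2}+\frac12\Bigr).
$$
The Taylor series of $\ln\Gamma$ and $\ln\cos$ give
$$
\ln\Gamma(1-\alpha)\le\gamma_E\alpha+\frac{\pi^2\alpha^2}{12(1-\alpha)},\qquad \ln\cos\frac{\pi\alpha}2\le-\frac{\pi^2\alpha^2}{8}.
$$
So $\ln\sigma\le\gamma_E$ for $\alpha\le1/3$.

A symmetric variable $Z$ satisfies $h(Z)=h(\ln|Z|)+\mathbb E\ln|Z|+\ln2$. Bounding $h(\ln|S_*|)$ by the Gaussian entropy of the same variance, we get
$$
h(S_*)\le\frac{\gamma_E}{\alpha}+\ln2+\frac12\ln\frac{e\pi^3(1+\alpha^2/2)}{3\alpha^2}.
$$
By Jensen's inequality, $h(X_*)=h(S_*)+\alpha^{-1}\ln\mathbb Ew^\alpha\le h(S_*)-\ln2$.

**Joint entropy.** Let $\mathcal F$ be generated by the terms with $k\ge2$, and put $\xi=\varepsilon_1T_1^{-1/\alpha}$. Given $\mathcal F$, the time $T_1$ is uniform on $(0,T_2)$. So $\ln|\xi|$ is a constant plus an exponential variable of mean $1/\alpha$. Also $\mathbb E\ln|\xi|=\gamma_E/\alpha$. Hence
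$$
h(\xi|\mathcal F)=1+\ln(2/\alpha)+\gamma_E/\alpha .
$$
A change of variables gives $h(w)=\mathbb E\ln(2e^{-2U})=\ln2-1$. Since conditioning reduces entropy,
$$
h(X_*,S_*)\ge h(\xi w^{(1)},\xi\,|\,\mathcal F)=h(\xi|\mathcal F)+h(w)+\mathbb E\ln|\xi|=\frac{2\gamma_E}{\alpha}+\ln\frac4\alpha .
$$

Combining the three entropies, for $\alpha\le1/7$,
$$
I(X_*;S_*)\le\ln\frac{e\pi^3(1+\alpha^2/2)}{6\alpha}<\ln\frac{15}{\alpha}.
$$
The two walkers contribute equally to $\Psi_2$, which gives the stated bound. That bound is positive because $2^x>15x$ for all $x\ge7$. $\square$
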